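\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Wbar}{{\overline{W}}}
\newcommand{\E}{{\rm E}}

\begin{document}

\title{\textbf{A short proof of the limit law of the average Cram\'er-von Mises change point statistic}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erlemann, Lockhart and Yao found the limiting null distribution of the two-sample Cram\'er-von Mises statistic averaged over all possible change points. We give an elementary proof of their theorem. At every sample size the statistic is shown to equal, up to the factor $n/(n-1)$, a weighted sum of squared linear rank statistics whose weights are exactly those of the limit law. One second moment bound and Lindeberg's central limit theorem then finish the proof. No weak convergence of processes is used, and change points near the ends of the sequence need no separate treatment. The same expansion gives the limit law under contiguous alternatives.
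\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations. The null hypothesis is that they share one continuous distribution function $H$; the alternative is that the distribution changes after some unknown index $c$. For $1\le c<n$ put $d=n-c$, and write $F_c$, $G_d$ and $H_n$ for the empirical distribution functions of the first $c$, the last $d$, and all $n$ observations. The two-sample Cram\'er-von~Mises statistic for a change at $c$, and its average over $c$, are
$$
W_n(c)=\frac{cd}{n}\int_{-\infty}^\infty\{F_c(x)-G_d(x)\}^2\,dH_n(x),
\qquad
\Wbar_n=\frac{1}{n-1}\sum_{c=1}^{n-1}W_n(c).
$$

The main theorem of \citet[Theorem~1]{ELY} identifies the null limit of $\Wbar_n$ as a double series of weighted chi-squares. Their proof starts from the functional central limit theorem for the two-parameter partial sum empirical process. The standardized process converges only away from $c/n=0$ and $c/n=1$, so the ends are trimmed and bounded separately. Two discrete integrating measures, one of them random, are then replaced by Lebesgue measure. Finally the Gaussian limit is expanded using the known spectra of the Brownian bridge and Anderson-Darling kernels.

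We expand the statistic itself, before taking any limit. This simplifies the argument in three ways:
\begin{itemize}
\item The expansion is an identity which includes every $c$ and the integrator $dH_n$. Nothing is trimmed and no measure is approximated.
\item The weights come from integrating a sine and from reading the diagonal of a triangular matrix. No spectrum of an integral operator is needed.
\item The terms of the expansion are handled by the finite dimensional central limit theorem for bounded independent summands. This takes the place of the functional limit theorem and the tightness argument behind it.
\end{itemize}

The ingredients are classical. Splitting a Cram\'er-von~Mises statistic into cosine components is due to \citet{DK}. The identity in Proposition~\ref{prop:basis} is the expansion of the cumulative chi-squared statistic in discrete Chebyshev polynomials; see \citet{Hirotsu} and, for related expansions, \citet{Nair} and \citet{CLS}. We include a proof of it. Replacing ranks by independent uniforms in mean square is the method of \citet{Hajek}, and our last step is the truncation familiar from degenerate $U$-statistics \citep[Section~5.5.2]{Serfling}. What we add is the observation that the two expansions together diagonalize $\Wbar_n$ exactly, and the proof that results.

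Empirical processes have been avoided in neighbouring problems. \citet{CDS} use projections for a two-sample statistic with a single split. \citet[Theorem~4.1]{SHD} obtain limits with product weights for double-indexed permutation statistics. They assume equicontinuous kernels converging uniformly on a compact set, which excludes $\Wbar_n$ because its kernel in the time variable grows like $\log n$ at the corners.

Section~\ref{sec:null} states the limit theorem and the expansion behind it. Section~\ref{sec:alt}, which the main proof does not use, carries the result over to contiguous alternatives. Some remarks follow in Section~\ref{sec:disc}, and all proofs are in the Appendix.

\section{Null limit theory}\label{sec:null}

Under the null hypothesis the variables $U_i=H(X_i)$ are independent and uniform on $[0,1]$. With probability 1 they are distinct and have the same ranks as the $X_i$. We write $V_i=H_n(X_i)$ for the rank of $X_i$ divided by $n$, and for $j,k\ge1$ we put
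$$
\lambda_{jk}=\frac{1}{j(j+1)\pi^2k^2},\qquad e_k(t)=\sqrt2\cos(\pi kt).
$$
The $\lambda_{jk}$ are summable, with sum $1/6$. Here is the result to be proved.

\begin{theorem}[Erlemann, Lockhart and Yao]\label{thm:main}
Let the $X_i$ be independent with a common continuous distribution, and let the $Z_{jk}$ be independent standard normal variables. Then, as $n\to\infty$,
$$
\Wbar_n\Rightarrow\Wbar_\infty\equiv\sum_{j=1}^\infty\sum_{k=1}^\infty\frac{Z_{jk}^2}{j(j+1)\pi^2k^2}.
$$
\end{theorem}

We deduce it from a finite sample version of the same series. For $x\in\mathbb{R}^n$ with mean $\bar x$, define the centred partial sums
$$
S_c(x)=\sum_{i=1}^c(x_i-\bar x).
$$
Each $S_c$ is linear and vanishes on constant vectors. The factor $1/\{j(j+1)\}$ comes from the following piece of linear algebra.

\begin{proposition}\label{prop:basis}
For each $n\ge2$ there are orthonormal vectors $p_1,\ldots,p_{n-1}\in\mathbb{R}^n$, each with entries summing to $0$, such that for every $x\in\mathbb{R}^n$
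\begin{equation}\label{eq:cusum}
\sum_{c=1}^{n-1}\frac{S_c(x)^2}{c(n-c)}=\sum_{j=1}^{n-1}\frac{\langle p_j,x\rangle^2}{j(j+1)}.
\end{equation}
Moreover $\max_i|p_j(i)|\to0$ as $n\to\infty$ with $j$ fixed.
\end{proposition}

The dependence of $p_j$ on $n$ is suppressed. The components of our statistic are the linear rank statistics
$$
Z_{njk}=\sum_{i=1}^np_j(i)\,e_k(V_i).
$$

\begin{theorem}\label{thm:exact}
For any $n\ge2$ distinct observations,
\begin{equation}\label{eq:exact}
\Wbar_n=\frac{n}{n-1}\sum_{j=1}^{n-1}\sum_{k=1}^\infty\lambda_{jk}Z_{njk}^2.
\end{equation}
\end{theorem}

To pass from (\ref{eq:exact}) to Theorem~\ref{thm:main} we need only check that the $Z_{njk}$ have bounded second moments and that any finite set of them is asymptotically independent standard normal.

\section{Limit theory: contiguous alternatives}\label{sec:alt}

Identity (\ref{eq:exact}) does not depend on the null hypothesis, so it also applies to the alternatives of \citet[Section~4]{ELY}. Suppose the independent variables $U_i=H(X_i)$ have density $f$ on $[0,1]$ for $i\le c_0$ and density $g$ for $i>c_0$, where $f$, $g$ and $c_0$ depend on $n$. Let $\ell_0,\ell_1,\ldots$ be the orthonormal polynomials on $[0,1]$ with positive leading coefficients.

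\begin{theorem}\label{thm:alt}
Assume that $\sqrt n(f-1)\to\phi_f$ and $\sqrt n(g-1)\to\phi_g$ in $L_2[0,1]$, and that $c_0/n\to u\in(0,1)$. Then
$$
\Wbar_n\Rightarrow\sum_{j=1}^\infty\sum_{k=1}^\infty\lambda_{jk}(Z_{jk}+a_jb_k)^2,
$$
where
$$
a_j=\int_0^u\ell_j(s)\,ds,\qquad b_k=\int_0^1e_k(t)\{\phi_f(t)-\phi_g(t)\}\,dt.
$$
\end{theorem}

This corresponds to the third part of their Theorem~3, with one correction of scale. The shifts $\eta_j\tau_k$ printed there are Fourier coefficients of the limiting mean function and should be divided by $\sqrt{\lambda_{jk}}$. Integration by parts then turns them into $a_jb_k$, up to an immaterial sign.

\section{Discussion}\label{sec:disc}

In a proof by weak convergence the factor $1/\{c(n-c)\}$ is the main obstacle, because it becomes singular at both ends of the sequence. In the present proof it is what makes the calculation exact. The quadratic $c(n-c)$ vanishes at $c=0$ and $c=n$, so the second difference operator built from it has no boundary terms and preserves the degree of a nonconstant polynomial. This is the classical difference operator of the discrete Chebyshev polynomials, and its eigenvalues $j(j+1)$ do not depend on $n$.

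The method is specific to quadratic statistics. It does not give the process convergence that \citet{ELY} use as their intermediate result, and it says nothing about $\max_cW_n(c)$.

\section*{Appendix}

Besides the spectral theorem for symmetric matrices we use two textbook facts. The first is that the functions $\sqrt2\sin(\pi kt)$, $k\ge1$, form an orthonormal basis of $L_2[0,1]$. The second is the following case of Lindeberg's theorem \citep[Proposition~2.27]{vdV}. For each $n$ take $n$ independent mean zero random vectors of fixed dimension, all bounded in norm by a constant $\delta_n\to0$. If the covariance matrix of their sum tends to the identity, then the sum converges in law to a standard normal vector.

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:basis}}.

Define $D:\mathbb{R}^n\to\mathbb{R}^{n-1}$ by $(Dp)(c)=p(c)-p(c+1)$. Its transpose is $(D^\top y)(i)=y(i)-y(i-1)$, with the convention $y(0)=y(n)=0$. Let $C$ be the diagonal matrix with entries $c(n-c)$, $1\le c<n$, and put $L=D^\top CD$.

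The symmetric matrix $L$ sends constant vectors to 0. If $p(i)=i^j$ with $1\le j<n$, then $y=CDp$ is given by
$$
y(c)=c(n-c)\{c^j-(c+1)^j\}.
$$
This polynomial has leading term $jc^{j+1}$ and vanishes at $c=0$ and $c=n$, in agreement with our convention. So on all of $1\le i\le n$, $(Lp)(i)=y(i)-y(i-1)$ is a polynomial in $i$ with leading term $j(j+1)i^j$. Thus $L$ is triangular in the basis $1,i,\ldots,i^{n-1}$ of $\mathbb{R}^n$, and its eigenvalues are $j(j+1)$ for $0\le j<n$. Let $p_0,\ldots,p_{n-1}$ be corresponding orthonormal eigenvectors. Since $p_0$ is constant, each of the others has entries summing to 0.

The $n-1$ vectors $q_j=C^{1/2}Dp_j/\sqrt{j(j+1)}$, $j\ge1$, form an orthonormal basis of $\mathbb{R}^{n-1}$, because $\langle C^{1/2}Dp_j,C^{1/2}Dp_{j'}\rangle=\langle Lp_j,p_{j'}\rangle$. The vector $S$ with entries $S_c(x)$ satisfies $(D^\top S)(i)=x_i-\bar x$, so
$$
\langle q_j,C^{-1/2}S\rangle=\frac{\langle p_j,D^\top S\rangle}{\sqrt{j(j+1)}}=\frac{\langle p_j,x\rangle}{\sqrt{j(j+1)}}.
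$$
Squaring and summing over $j$ gives (\ref{eq:cusum}).

Finally, for $j\ge1$ the entries of $p_j$ take both signs, so $\max_i|p_j(i)|\le\sum_c|(Dp_j)(c)|$. By the Cauchy-Schwarz inequality,
$$
\max_ip_j(i)^2\le\|C^{1/2}Dp_j\|^2\sum_{c=1}^{n-1}\frac1{c(n-c)}=\frac{2j(j+1)}{n}\sum_{c=1}^{n-1}\frac1c\to0.
$$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:exact}}.

Write $1(V\le t)$ and $e_k(V)$ for the vectors with entries $1(V_i\le t)$ and $e_k(V_i)$. Since $F_c-G_d=(n/d)(F_c-H_n)$, the value of $F_c-G_d$ at the $m$th smallest observation is $nS_c\{1(V\le m/n)\}/(cd)$. The function $t\mapsto S_c\{1(V\le t)\}$ is constant on each interval $[m/n,(m+1)/n)$ and vanishes at $t=0$ and $t=1$. Hence
$$
W_n(c)=\frac{1}{cd}\sum_{m=1}^nS_c\{1(V\le m/n)\}^2=\frac{n}{cd}\int_0^1S_c\{1(V\le t)\}^2\,dt.
$$
Now
$$
\int_0^11(V_i\le t)\sqrt2\sin(\pi kt)\,dt=\frac{e_k(V_i)-e_k(1)}{\pi k},
$$
and $S_c$ is linear and removes the constant $e_k(1)$. Parseval's identity therefore gives
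$$
W_n(c)=\frac{n}{c(n-c)}\sum_{k=1}^\infty\frac{S_c\{e_k(V)\}^2}{\pi^2k^2}.
$$
Average over $c$ and apply (\ref{eq:cusum}) with $x=e_k(V)$ to obtain (\ref{eq:exact}).

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}}.

Let $Z^*_{njk}=\sum_ip_j(i)e_k(U_i)$ be the component computed from the uniforms instead of the ranks.

\medskip
\noindent\textit{Step 1}: For all $1\le j<n$ and $k\ge1$,
$$
\E Z_{njk}^2\le4\qquad\text{and}\qquad\E(Z_{njk}-Z^*_{njk})^2\le4\pi^2k^2/n.
$$
Indeed, $\sum_ip_j(i)^2=1$ and $\sum_{i\ne i'}p_j(i)p_j(i')=-1$, so any bounded exchangeable $Y_1,\ldots,Y_n$ satisfy
$$
\E\Big\{\sum_ip_j(i)Y_i\Big\}^2=\E Y_1^2-\E Y_1Y_2\le2\,\E Y_1^2.
$$
The choice $Y_i=e_k(V_i)$ gives the first bound. For the second choose $Y_i=e_k(V_i)-e_k(U_i)$, for which $Y_1^2\le2\pi^2k^2(V_1-U_1)^2$. Given $U_1$, the variable $nV_1-1$ is Binomial$(n-1,U_1)$, so
$$
\E\{(V_1-U_1)^2\mid U_1\}=\frac{(n-1)U_1(1-U_1)+(1-U_1)^2}{n^2}\le\frac1n.
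$$

\medskip
\noindent\textit{Step 2}: For each fixed $M$,
$$
(Z_{njk})_{j,k\le M}\Rightarrow(Z_{jk})_{j,k\le M}.
$$
By Step 1 it is enough to prove this for $(Z^*_{njk})_{j,k\le M}$, which is the sum over $i$ of the independent mean zero vectors $\big(p_j(i)e_k(U_i)\big)_{j,k\le M}$. The covariance matrix of the sum is the identity, because the $p_j$ are orthonormal in $\mathbb{R}^n$ and the $e_k$ are orthonormal in $L_2[0,1]$. The summands tend to 0 uniformly by Proposition~\ref{prop:basis}. So Lindeberg's theorem applies.

\medskip
\noindent\textit{Step 3}: The variable $T_n=(n-1)\Wbar_n/n$ converges in law to $\Wbar_\infty$. To see this, take $n>M$ and let $T_{n,M}$ and $T_{\infty,M}$ be the sums of the terms with $j,k\le M$ in the series for $T_n$ and $\Wbar_\infty$. Put $r_M=\sum_{\max(j,k)>M}\lambda_{jk}$. By (\ref{eq:exact}) and Step 1,
$$
\E|T_n-T_{n,M}|\le4r_M,\qquad\E|\Wbar_\infty-T_{\infty,M}|=r_M,
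$$
while $T_{n,M}\Rightarrow T_{\infty,M}$ by Step 2. Hence, for any bounded $h$ with Lipschitz constant 1,
$$
\limsup_{n\to\infty}|\E h(T_n)-\E h(\Wbar_\infty)|\le5r_M.
$$
The right side tends to 0 as $M\to\infty$, which proves the claim. Since $n/(n-1)\to1$, Theorem~\ref{thm:main} follows.

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:alt}}.

Let $P_0$ and $P_1$ be the null and alternative laws of $(U_1,\ldots,U_n)$. The Cauchy-Schwarz inequality, applied to the likelihood ratio, shows that every event $A$ satisfies
$$
P_1(A)^2\le(1+\|f-1\|_2^2)^{c_0}(1+\|g-1\|_2^2)^{n-c_0}P_0(A)\le KP_0(A),
$$
with $K$ free of $n$. So $Z_{njk}-Z^*_{njk}\to0$ in probability under $P_1$ as well, and for $\epsilon>0$ and $n>M$
\begin{equation}\label{eq:tail}
P_1(|T_n-T_{n,M}|>\epsilon)\le\sqrt{4Kr_M/\epsilon}.
\end{equation}

Under $P_1$ the covariance matrix of $(e_k(U_i))_{k\le M}$ tends to the identity uniformly in $i$. Since $\sum_i|p_j(i)p_{j'}(i)|\le1$, the covariance matrix of $(Z^*_{njk})_{j,k\le M}$ also tends to the identity. The mean of $Z^*_{njk}$ is
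$$
\Big\{\frac1{\sqrt n}\sum_{i\le c_0}p_j(i)\Big\}\int_0^1e_k(t)\sqrt n\{f(t)-g(t)\}\,dt,
$$
and the integral tends to $b_k$. Because $L$ is triangular with distinct eigenvalues, $p_j(i)=\ell_{nj}(i/n)/\sqrt n$ for a polynomial $\ell_{nj}$ of degree $j$, whose leading coefficient we may take to be positive. The $\ell_{nj}$ thus arise by Gram-Schmidt orthonormalization of $1,s,s^2,\ldots$ under the uniform law on $\{1/n,\ldots,1\}$. The moments of that law converge to those of the uniform law on $[0,1]$, so the coefficients of $\ell_{nj}$ converge to those of $\ell_j$. The factor in braces equals $n^{-1}\sum_{i\le c_0}\ell_{nj}(i/n)$ and therefore tends to $a_j$.

Lindeberg's theorem, applied after centring, now gives Step 2 with $Z_{jk}+a_jb_k$ in place of $Z_{jk}$. The $a_jb_k$ are bounded, so the limiting series converges almost surely. By (\ref{eq:tail}) the truncation error in $T_n$ tends to 0 in probability as $M\to\infty$, uniformly in $n>M$. As $h$ in Step 3 is bounded and Lipschitz, that step goes through and yields the theorem.

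\end{document}
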